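# Interruptible perfect sampling from local proofs of a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perfect samplers that come from set-valued duality are interruptible, but they must detect the absorption of a dual chain. We use set-valued duals differently. Many of them are averaged, absorption is never tested, and the rare event that the average violates the duality relation is corrected exactly. This gives a polynomial-time interruptible sampler for an explicit reversible chain on binary strings, under the following condition. Whenever initial coordinates are fixed, inverse-polynomial bounds on the spectral gap and on the rate of flipping the next coordinate must have *local* proofs, meaning that they hold pointwise up to a computable divergence. Bochner identities and computable canonical paths give such proofs of the gap. One consequence is an interruptible sampler for the hard-core model on almost all $\Delta$-regular graphs at any fixed rational activity below $1/(2\sqrt{\Delta-1}-1)$, which is far beyond the uniqueness threshold for large fixed $\Delta$. The correction also applies to approximate counting algorithms whose errors can be traced efficiently to a statistic of mean zero.

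## 1 Introduction

### 1.1 Interruptible sampling and set-valued duality

Let $P$ be a Markov transition matrix on a finite set $S$, with stationary distribution $\pi$. A random map $\xi:S\to S$ is a *transition rule* for $P$ if each $\xi(x)$ has law $P(x,\cdot)$. Independent copies of $\xi$ generate the *set-valued dual* $\hat X_l=\xi_l^{-1}(\hat X_{l-1})$, which obeys the duality relation
$$\mathbb P(x\in\hat X_l\mid \hat X_{l-1})=P(x,\hat X_{l-1}).\tag{1.1}$$

Our starting point is the manuscript [20]. It explains the algorithms of Fill [7] and of Fill, Machida, Murdoch, and Rosenthal [8] through such duals and the strong stationary duality of Diaconis and Fill [6]. In those algorithms the current state has the law of $\pi$ conditioned on a random set, and it is accepted when that set is seen to be all of $S$. Unlike coupling from the past [19], they can be aborted without bias. We use this property in the form introduced by Jerrum, Valiant, and Vazirani [14].

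**Definition 1.1.** An *interruptible sampler* for $\pi$ with time bound $T$ is an algorithm that uses fair bits and always halts within $T$ steps. It reports failure with probability at most $1/2$, and given that it does not fail, its output has exactly the law $\pi$.

If every run is padded to $T$ steps and repeated until success, the output is independent of the total time.

Two general routes to such a sampler are classical. One is to detect absorption of the dual, for instance by monotonicity. The other is deterministic approximate counting [14]. Rapid mixing does not by itself provide either. Göbel, Liu, Manurangsi, and Pappik [11] obtain perfect samplers from rapid mixing in *expected* polynomial time, by entering an exponentially long computation with exponentially small probability. They ask whether the stronger requirement of [14] can be met. We show that it can when the proof of rapid mixing is local in the following sense.

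### 1.2 Local proofs of a spectral gap

**Definition 1.2.** Let $\emptyset\ne S\subseteq\{0,1\}^n$ and $M\ge n\ge1$, and let $\pi$ be proportional to a weight $w:S\to\{1,\dots,2^M\}$. A chain $P$ is *explicit of size $M$* if

(a) it is reversible with respect to $w$, and $P(x,x)\ge1/2$ for all $x$;

(b) its entries are rational, with at most $M$ nonzero entries in each row;

(c) in time polynomial in $M$ one can evaluate $w$, list a row of $P$, and decide whether a string is a prefix of a state.

As usual, this refers to a family of chains handled by fixed algorithms, which may call an oracle describing the instance.

For a prefix $u$ of a state, let $S_u$ be the set of states extending $u$. The *children* of $u$ are those of $u0,u1$ that are prefixes of states. Let $P_u$ be the chain on $S_u$ obtained by rejecting moves that leave $S_u$. Put $L_u=I-P_u$ and
$$D_u(f,g)(x)=\tfrac12\sum_y P_u(x,y)\,(f(x)-f(y))(g(x)-g(y)),\qquad D_u(f)=D_u(f,f).$$
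The nonzero eigenvalues of $L_u$ are at least $\gamma$ exactly when $\sum_{S_u} w\,(L_uf)^2\ge\gamma\sum_{S_u} w\,D_u(f)$ for all $f$. Inequalities of this kind are commonly proved by rearranging the sum, possibly over two copies of the space, until every term is nonnegative.

**Definition 1.3.** For $\mathbf x=(x_1,x_2)\in S_u^2$ write $w(\mathbf x)=w(x_1)w(x_2)$. A *transfer* is a rational function $T(\mathbf x,\mathbf y)=-T(\mathbf y,\mathbf x)$ with $|T(\mathbf x,\mathbf y)|\le Mw(\mathbf x)$. For each $\mathbf x$ it must have at most $M$ nonzero values, and these must be listable, with their arguments, in polynomial time. Set
$$\operatorname{div}T(\mathbf x)=\frac1{w(\mathbf x)}\sum_{\mathbf y}T(\mathbf x,\mathbf y).$$
We write $F\succeq G$ if $F-G\ge\operatorname{div}T$ at every point of $S_u^2$ for some transfer $T$.

Functions on $S_u$ are read as functions of $x_1$. A transfer on a single copy becomes one on $S_u^2$ by keeping $x_2$ fixed and multiplying by $w(x_2)$. Clearly $F\succeq G$ implies $\sum wF\ge\sum wG$.

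**Definition 1.4.** An explicit chain of size $M$ has a *local gap* if the following hold for every prefix $u$.

(G1) $(L_uf)^2\succeq M^{-1}D_u(f)$ for every rational $f:S_u\to[0,1]$.

(G2) If $u$ has two children and $h_u$ is the indicator of $S_{u0}$, then $D_u(h_u)\succeq M^{-1}$.

The transfers must be computed by one polynomial-time algorithm, which is given $u$ and, in (G1), may query $f$.

Condition (G2) says that the next coordinate is flipped at a non-negligible rate. In particular, neither of its values is very rare.

**Theorem 1.5.** *If an explicit chain of size $M$ has a local gap, then $\pi$ has an interruptible sampler with time bound polynomial in $M$.*

No order, coupling, or deterministic counting algorithm is assumed. In Section 5 we derive (G1) both from a Bochner identity and from canonical paths. Here is one application. The hard-core model gives each independent set $A$ of a graph the weight $\lambda^{|A|}$.

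**Corollary 1.6.** *Fix $\Delta\ge3$, a rational $\lambda>0$, and $0<\gamma\le1$. The hard-core model has a polynomial-time interruptible sampler on the graphs of maximum degree at most $\Delta$ whose least adjacency eigenvalue $-\theta$ satisfies $\lambda(\theta-1)\le1-\gamma$. If $\lambda<1/(2\sqrt{\Delta-1}-1)$, then for a suitable $\gamma$ a random $\Delta$-regular graph has this property with probability tending to one.*

The uniqueness threshold is asymptotic to $e/\Delta$, so this range exceeds it by a factor of order $\sqrt\Delta$. Rapid mixing in this range is due to Chen, Chen, Chen, Yin, and Zhang [5].

### 1.3 The method and its limits

In Section 2 we prove a correction theorem that does not involve Markov chains. Random estimates of partition functions yield a sample from $\pi$ conditioned on a random set $U$. We cannot check that $U=S$. Suppose, however, that from any $x\notin U$ we can find a statistic of mean zero whose empirical mean is large. Then the event $x\notin U$ can be simulated by importance sampling, and the missing mass can be restored exactly.

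In Section 3 the estimates are built from averages of set-valued duals, and (1.1) supplies statistics of mean zero. In Section 4 we carry out a proof of rapid mixing on these empirical objects. If its conclusion is false, following the proof backwards finds the required statistic.

The sampler in Section 2.1 is essentially that of [14], and a separate branch that restores missing mass appears in [11]. Tracing an error to a predictable or compressible random seed is an idea from derandomization; see Korten [16], Li, Pyne, and Tell [17], and Chen, Li, Oliveira, and Williams [4]. The variance recursion of Section 4 is in the tradition of Lu and Yau [18] and of Jerrum, Son, Tetali, and Vigoda [13].

The polynomial in Theorem 1.5 has a very large degree. The sampler needs $M$ in advance, and it is not a stopping rule for one trajectory. We do not settle the question of [11] for arbitrary approximate samplers.

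## 2 Exact correction of an approximate sampler

In this section $w:\{0,1\}^n\to\{0,\dots,2^b\}$ is any weight with $Z=\sum_xw(x)>0$, and $\pi=w/Z$. The source of randomness is a string $R$ of fair bits.

### 2.1 Estimates and tests

An *estimate* assigns to each string $u$ of length at most $n$ a nonnegative integer $\hat Z(u)$, computed from $R$, with $\hat Z(x)=w(x)$ when $|x|=n$. For $|u|<n$ put
$$Y(u)=\hat Z(u0)+\hat Z(u1),$$
and let $N(u)$ be the least of $1,2,4,\dots$ that is at least $Y(u)$. We call $u$ *sound* if $|u|=n$ or $Y(u)\le\hat Z(u)$. Let $U(u)$ consist of the $x$ extending $u$ such that $w(x)>0$ and all prefixes of $x$ longer than $u$ are sound.

**Algorithm 2.1.** The input is a string $u$ with $|u|<n$.

*Step 1.* Draw $J$ uniformly from $\{0,\dots,N(u)-1\}$, and set $v=u$.

*Step 2.* If $J\ge Y(v)$, fail. If $J<\hat Z(v0)$, replace $v$ by $v0$. Otherwise subtract $\hat Z(v0)$ from $J$ and replace $v$ by $v1$.

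*Step 3.* If $v$ is not sound, fail. If $|v|=n$, return $(v,J)$. Otherwise go to Step 2.

**Lemma 2.2.** *Given $R$, the possible outputs of Algorithm 2.1 are the pairs $(x,j)$ with $x\in U(u)$ and $0\le j<w(x)$. Each has probability $1/N(u)$.*

*Proof.* Let $v$ properly extend $u$, with all strings strictly between them sound. We claim that the algorithm arrives at $v$ with $J=j$ with probability $1/N(u)$, for each $0\le j<\hat Z(v)$. This holds for $u0$ and $u1$ because $N(u)\ge Y(u)$. If it holds for a sound $v$, then these values of $j$ include all $j<Y(v)$, so it holds for $v0$ and $v1$. □

Fix a positive integer $k$ and a negative power of two $\delta$.

**Definition 2.3.** A *test* consists of $r\ge k$ disjoint blocks $\omega_1,\dots,\omega_r$ of bits of $R$, of equal length, and a function $d$ of a block with values in $\delta\mathbb Z\cap[-1,1]$. The function may depend on the bits outside the blocks. For every value of those bits it must have mean zero on a uniform block. The test *fails* if $r^{-1}\sum_id(\omega_i)>\delta$.

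We consider a family of tests named by the strings $\tau\in\{0,1\}^a$, with $d=0$ for unused names. A *locator* is a deterministic algorithm which, given $R$ and an unsound string, returns the name of a failed test. For the test $\tau$ put
$$\rho_\tau(R)=\prod_{i=1}^r\bigl(1+\tfrac\delta2\,d(\omega_i)\bigr).$$

**Lemma 2.4.** *The function $\rho_\tau$ is a probability density with respect to the uniform law. It can be sampled exactly with a bounded number of fair bits and $2r$ evaluations of $d$. If $\tau$ fails, then $\rho_\tau(R)\ge\exp(k\delta^2/4)$.*

*Proof.* Draw the bits outside the blocks uniformly. For each block draw two uniform candidates $\omega,\omega'$. Keep $\omega$ with the dyadic probability $\frac12+\frac\delta4(d(\omega)-d(\omega'))$, and otherwise keep $\omega'$. By symmetry the block that is kept has density
$$2\,\mathbb E_{\omega'}\bigl[\tfrac12+\tfrac\delta4(d(\omega)-d(\omega'))\bigr]=1+\tfrac\delta2d(\omega).$$
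If $\tau$ fails, the inequality $\log(1+s)\ge s-s^2$ for $|s|\le1/2$ gives $\log\rho_\tau\ge r(\delta^2/2-\delta^2/4)$. □

It matters that the mean of $d$ is exactly zero. Otherwise the density would contain an unknown number.

### 2.2 The correction theorem

Write $\emptyset$ for the empty string.

**Algorithm 2.5.** A fair coin selects one of the following two steps.

*Step 1.* Draw $R$ uniformly, run Algorithm 2.1 from $\emptyset$, and return the state it produces, if any.

*Step 1′.* Draw $x\in\{0,1\}^n$ and $\tau\in\{0,1\}^a$ uniformly, and draw $R$ with density $\rho_\tau$. Fail if $w(x)=0$ or $x\in U(\emptyset)$. Otherwise apply the locator to the shortest nonempty unsound prefix of $x$, and fail unless it returns $\tau$. If it does, return $x$ with probability
$$\frac{2^{n+a}\,w(x)}{N(\emptyset)\,\rho_\tau(R)}.\tag{2.1}$$

**Theorem 2.6.** *Suppose that there is a locator, that $k\delta^2\ge4(n+a+b)$, and that $Y(\emptyset)\le3Z$ whenever no test fails. Then $\pi$ has an interruptible sampler. Its time bound is polynomial in $n$, $a$, $1/\delta$, the length of $R$, and the time bounds for the estimate, the tests, and the locator.*

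*Proof.* The test $\tau$ has failed whenever (2.1) is used, so (2.1) is at most $1$ by Lemma 2.4. With expectations over a uniform $R$, Step 1 returns $x$ with probability
$$w(x)\,\mathbb E\bigl[\mathbf 1\{x\in U(\emptyset)\}/N(\emptyset)\bigr].$$
In Step 1′ the factors $2^{n+a}$ and $\rho_\tau$ cancel against the law of $(x,\tau,R)$. For each $R$ and each $x\notin U(\emptyset)$ of positive weight, the locator returns exactly one name. Hence Step 1′ returns $x$ with probability
$$w(x)\,\mathbb E\bigl[\mathbf 1\{x\notin U(\emptyset)\}/N(\emptyset)\bigr].$$
Altogether $x$ is returned with probability $\frac12w(x)\,\mathbb E[1/N(\emptyset)]$, which is proportional to $w(x)$.

Since $\mathbb E\rho_\tau=1$, some test fails with probability at most $2^ae^{-k\delta^2/4}\le1/2$. If none fails, $N(\emptyset)\le6Z$. So the success probability is at least $1/24$.

It remains to realize (2.1) with fair bits. Each factor of $\rho_\tau$ is $\delta^2/2$ times a positive integer at most $4/\delta^2$. Let $2^K$ bound $N(\emptyset)$ for all $R$, and let $|R|$ be the length of $R$. Then (2.1) is always a multiple of $1/Q$, where $Q=2^K((4/\delta^2)!)^{|R|}$ has polynomially many bits. Before anything else, draw a uniform integer with $\lceil\log_2Q\rceil$ bits, and fail if it is at least $Q$. This multiplies all output probabilities by one constant greater than $1/2$, and leaves a uniform integer with which to realize (2.1). A fixed number of repetitions brings the failure probability below $1/2$. □

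Randomized counting algorithms can be written as deterministic algorithms that ask for approximate acceptance probabilities of circuits. Theorem 2.6 has a simple form in that language.

An *oracle* here is any function $\alpha$ from Boolean circuits to $\delta\mathbb Z\cap[0,1]$ that is correct on circuits without inputs. Let $C_0,C_1$ be obtained by fixing the last input of $C$. Call $C$ a *defect* of $\alpha$ if
$$\bigl|\alpha(C)-\tfrac12(\alpha(C_0)+\alpha(C_1))\bigr|>2\delta .$$
The absence of defects is essentially the local consistency axiom of [4].

**Corollary 2.7.** *Suppose two deterministic algorithms run in time $T$ and behave as follows for every oracle $\alpha$. The first computes an estimate $\hat Z$. The second finds a defect of $\alpha$ when given any $u$ that violates $Y(u)\le\hat Z(u)\le(1+1/n)Y(u)$. Then $\pi$ has an interruptible sampler with time bound polynomial in $n$, $T$, and $1/\delta$.*

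*Proof.* Let $R$ have $k$ rows of $T$ bits. Let $\alpha(C)$ be the fraction of rows whose initial segment is accepted by $C$, rounded down to $\delta\mathbb Z$. For each circuit described by at most $T$ bits, take the two tests $d=\pm(C-\frac12C_0-\frac12C_1)$. A defect makes one of them fail, so the second algorithm gives a locator. If no test fails, then $Y(\emptyset)\le(1+1/n)^nZ\le3Z$. Both $a$ and $b$ are $O(T)$, so Theorem 2.6 applies with polynomial $k$. □

## 3 Empirical duals

We now assume the hypotheses of Theorem 1.5. They are preserved when $M$ is increased. So let $M$ be a power of two, at least $10n$ and larger than an absolute constant. All constants in $O(\cdot)$ are absolute. Put
$$t=M^2,\qquad\eta=M^{-30},\qquad\delta=M^{-33},\qquad k=M^{70}.$$
Multiply $w$ by $1/\delta$, rescale the transfers accordingly, and set $w=0$ outside $S$.

We set $\hat Z=0$ on strings that are not prefixes of states. From now on $u$ and $v$ denote prefixes of states, $m(u)=n-|u|$, and $u'$ is the first child of $u$. The string $R$ consists of two arrays $R'$ and $R''$, each with $2k$ rows.

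### 3.1 Construction of the estimate

A row of $R'$ consists of $nt$ independent numbers, uniform on $\delta\mathbb Z\cap[0,1)$. Let $m=m(u)\ge1$, and define $u_0=u$ and $u_{i+1}=u_i'$, so that $u_m$ is a state.

For $0\le i<m$ and $it<l\le(i+1)t$, apply the inverse distribution function of $P_{u_i}(x,\cdot)$ to the $l$-th number in the row. This defines a transition rule $\xi_l$ on $S_{u_i}$ for a matrix $Q_l$. The entries of $Q_l$ are multiples of $\delta$, and $|Q_l(x,A)-P_{u_i}(x,A)|\le M\delta$ for all $x$ and $A$. Each row thus generates a set-valued dual
$$\hat X_0=S_{u'},\qquad\hat X_l=\xi_l^{-1}(\hat X_{l-1}).$$
Membership in $\hat X_l$ is decided by following one trajectory.

The *empirical dual* $g_{u,l}(x)$ is the fraction of rows of $R'$ for which $x\in\hat X_l$. Let $\mathcal G$ be the collection of all $g_{u,l}$, regarded as functions from $S$ to $[0,1]$. The number $g_{u,mt}(u_m)$ is an annealing estimate of $\pi(S_{u'})/\pi(S_u)$. Accordingly we define
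$$\hat Z(u)=\left\lceil\frac{(1+1/M)\,\hat Z(u')}{\max\{g_{u,mt}(u_m),\,\delta\}}\right\rceil .\tag{3.1}$$
For every $R'$ this is computable in polynomial time, and $\hat Z(u)\ge1/\delta$. There is a polynomial $K$ such that always $N(u)\le2^K$.

### 3.2 Construction of the tests

A row of $R''$ has $2K$ bits. Its first half is used to run Algorithm 2.1 from $u$, which gives $(X_u,J_u)$ or failure. Its second half is a number $V$, uniform on $2^{-K}\mathbb Z\cap[0,1)$. When $m(u)=0$ we put $X_u=u$, $N(u)=w(u)$, and $U(u)=\{u\}$.

With the convention that a failure contributes zero, define
$$\mu_u(f)=\frac{N(u)}{2k}\sum_{\text{rows of }R''}f(X_u),\qquad z(u)=\mu_u(1).$$
If $z(u)>0$, then $\nu_u=\mu_u/z(u)$ is a probability measure on at most $2k$ points of $S_u$. We write $\operatorname{Var}_u$ and $\operatorname{Cov}_u$ for its variance and covariance. We also put
$$\mathcal E_u(f,g)=\nu_u(D_u(f,g)),\qquad\mathcal E_u(f)=\mathcal E_u(f,f).$$
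The form $\mathcal E_u$ is positive semidefinite for every $R$.

There are three kinds of tests, and each is taken with both signs. To keep their values in $\delta\mathbb Z$ we use the identity
$$\frac1q\sum_{j=0}^{q-1}\Bigl\lfloor\frac{F+j}q\Bigr\rfloor=\frac Fq\qquad(F\in\mathbb Z).\tag{3.2}$$

*Duality tests.* Let $it<l\le(i+1)t$ and $x\in S_{u_i}$. The blocks are the rows of $R'$, and
$$d=\mathbf 1\{x\in\hat X_l\}-Q_l(x,\hat X_{l-1}).$$
The mean is zero by (1.1). If both signs pass, then
$$|g_{u,l}(x)-P_{u_i}g_{u,l-1}(x)|\le\eta.\tag{3.3}$$

*Restriction tests.* Let $v$ be a child of $u$, and let $f$ be one of $1,g,g^2,D_v(g)$ with $g\in\mathcal G$. Round $f$ down to a function $\bar f$ with values in $\delta\mathbb Z$. The blocks are the rows of $R''$. If $v$ is unsound, put $d=0$. Otherwise $N(v)\le N(u)$ and $U(u)\cap S_v=U(v)$, and we put
$$d=\bar f(X_u)\mathbf 1\{X_u\in S_v\}-\delta\Bigl\lfloor\frac{N(v)\bar f(X_v)}{\delta N(u)}+V\Bigr\rfloor .$$
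The mean is zero by Lemma 2.2 and (3.2). If $v$ is sound and both signs pass, then
$$|\mu_u(f\mathbf 1_{S_v})-\mu_v(f)|\le4\delta N(u).\tag{3.4}$$

*Transfer tests.* For $|f|,|f'|\le1$, reversibility gives the integration by parts
$$f'L_uf-D_u(f,f')=\operatorname{div}T,\tag{3.5}$$
where $T(x,y)=\frac12w(x)P_u(x,y)(f'(x)+f'(y))(f(x)-f(y))$. Let $\mathcal G_u$ consist of the products of at most two factors of the form $g$ or $L_ug$ with $g\in\mathcal G$, including the empty product $1$. For $m(u)\ge1$, let $\mathcal T_u$ consist of

- the transfers in (3.5), for $f,f'\in\mathcal G_u$;
- the transfers in (G1), for $f\in\mathcal G$;
- the transfer in (G2), if $u$ has two children.

All of these depend on $R'$ only. For $T\in\mathcal T_u$, truncate $T/(M^2\delta)$ towards zero to an integer-valued function $\bar T$, which is still antisymmetric. Put
$$F(\mathbf x)=\sum_{\mathbf y\in U(u)^2}\bar T(\mathbf x,\mathbf y).$$
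Then $|F|\le w/\delta$, and $F$ sums to zero over $U(u)^2$.

A block is now an ordered pair of distinct rows of $R''$. If either row gives a failure, put $d=0$. If they give $(x_1,j_1)$ and $(x_2,j_2)$, put
$$d=\delta\Bigl\lfloor\frac{F(\mathbf x)+j_1w(x_2)+j_2}{w(\mathbf x)}\Bigr\rfloor .$$
The mean is $\delta N(u)^{-2}\sum_{U(u)^2}F=0$, by Lemma 2.2 and (3.2). Split the ordered pairs of distinct rows into classes of $k$ disjoint pairs. For example, pair row $i$ with row $i\oplus s$ (bitwise addition) for each $s\ne0$, in each of the two orientations. Every class gives a test.

Suppose these tests pass. Suppose also that $\mathbf y\in U(u)^2$ whenever $T(\mathbf x,\mathbf y)\neq0$ and $\mathbf x$ is a pair of sample points of $\mu_u$. Then $M^2d=\operatorname{div}T(\mathbf x)+O(M^2\delta)$ on every successful pair. The pairs of equal rows contribute $O(M^2/k)$ to the average. Hence
$$|(\mu_u\otimes\mu_u)(\operatorname{div}T)|=O(M^2\delta)\,N(u)^2.\tag{3.6}$$

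Every test is computable in polynomial time and has a name of $O(M)$ bits. We take $a=M^2$ and $b=2M$, so that $k\delta^2\ge4(n+a+b)$.

## 4 Locating a failed test

Throughout this section $R$ is fixed and arbitrary.

### 4.1 Two inductive assertions

Write $m=m(u)$ and $\mathcal E_u^+(g)=\mathcal E_u(g)+3m\eta$. We attach the following *assertions* to $u$. Each can be checked in polynomial time, and each is declared false if $z(u)=0$.

$\mathsf A(u,g)$, for $g\in\mathcal G$, states that
$$\operatorname{Var}_u(g)\le mM^7\,\mathcal E^+_u(g).$$

$\mathsf B(u)$ states that
$$(1+M^{-4})^{-m}\le\frac{\hat Z(u)}{(1+1/M)^m\,z(u)}\le(1+M^{-4})^m,$$
and, if $m\ge1$, that $Y(u)\le\hat Z(u)\le(1+2/M)Y(u)$.

Both are true when $m=0$. Note that $\mathsf B(u)$ implies that $u$ is sound.

We call a statement *derivable at $u$* if in polynomial time we can list premises that imply it, each premise being either that a test passes or that an assertion at a prefix *longer than $u$* is true. Polynomially many statements derivable at $u$, or at extensions of $u$, may be combined by joining their lists.

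**Lemma 4.1.** *Let $m\ge1$, let $v$ be a child of $u$, and put $p_v=\nu_u(S_v)$. For $g\in\mathcal G$ and $f,f'\in\mathcal G_u$, the following are derivable at $u$.*

(a) *$z(u)>0$ and $|p_v-z(v)/z(u)|\le\eta$. Moreover $|\nu_u(\varphi\mathbf 1_{S_v})-p_v\nu_v(\varphi)|\le\eta$ for $\varphi=g,\ g^2,\ D_v(g)$.*

(b) *$|\nu_u(f'L_uf)-\mathcal E_u(f,f')|\le\eta$. In particular $|\nu_u(L_uf)|\le\eta$.*

(c) *$\nu_u((L_ug)^2)\ge\mathcal E_u(g)/M-\eta$.*

(d) *$p_v\ge1/(3M)$. If $u$ has two children, then $\mathcal E_u(h_u)\ge1/(2M)$.*

*Proof.* List $\mathsf B(v)$ for the children, and the restriction tests for the functions named in (a) and for $1$. As $n\le M/10$, we have $\hat Z(v)\le1.2\,z(v)$. By (3.4),
$$N(u)\le2Y(u)\le2.4\sum_vz(v)\le2.4\,\bigl(z(u)+8\delta N(u)\bigr).$$
Thus $N(u)\le3z(u)$. Dividing (3.4) by $z(u)$ gives (a).

Given $T\in\mathcal T_u$, list its tests. For every pair $\mathbf x$ of sample points and every $\mathbf y$ with $T(\mathbf x,\mathbf y)\ne0$, also list $\mathsf B$ at all prefixes of $y_1$ and $y_2$ that are longer than $u$. These polynomially many premises imply (3.6), and hence
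$$|(\nu_u\otimes\nu_u)(\operatorname{div}T)|\le\eta .$$
Applying this to (3.5), (G1), and (G2) gives (b), (c), and the second part of (d).

If $u$ has one child, then $p_v=1$. If it has two, then $h_u=g_{u,0}$ on $S_u$. For $h=h_u$ or $h=1-h_u$, part (b) gives $\nu_u(h)\ge\nu_u(hL_uh)\ge\mathcal E_u(h_u)-2\eta\ge1/(3M)$. □

We shall also use a pointwise inequality, valid for every function $r$ because $P_u(x,x)\ge1/2$:
$$D_u(r)(x)\le\sum_{y\ne x}P_u(x,y)\bigl(r(x)^2+r(y)^2\bigr)\le r(x)^2-L_u(r^2)(x).\tag{4.1}$$

### 4.2 Decay of variance

The first step is a Poincaré inequality that is weaker than $\mathsf A(u,g)$ by a polynomial factor. Such a loss could not be afforded at each of $n$ levels, and it is removed in Section 4.3.

Let $\bar g$ be the conditional expectation of $g$ under $\nu_u$ given the next coordinate, and put $W=\nu_u((g-\bar g)^2)$.

**Lemma 4.2.** *For $m\ge1$ and $g\in\mathcal G$, the following are derivable at $u$:*
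$$W\le\bigl((m-1)M^7+M\bigr)\,\mathcal E_u^+(g),\qquad\operatorname{Var}_u(g)\le M^9\,\mathcal E_u^+(g).$$

*Proof.* Conditional means minimize squared error. So by Lemma 4.1(a),
$$W\le\sum_v\nu_u\bigl((g-\nu_v(g))^2\mathbf 1_{S_v}\bigr)=\sum_vp_v\operatorname{Var}_v(g)+O(\eta).$$
Since $D_v(g)\le D_u(g)$ on $S_v$, the same lemma gives $\sum_vp_v\mathcal E_v(g)\le\mathcal E_u(g)+2\eta$. Therefore $\sum_vp_v\mathcal E^+_v(g)\le\mathcal E^+_u(g)$. The first bound now follows from $\mathsf A(v,g)$ at the children. In particular $W\le M^8\mathcal E_u^+(g)/10$.

If there is one child, then $\operatorname{Var}_u(g)=W$ and we are done. Otherwise write $\bar g=c_0+c\,h_u$ and $r=g-\bar g$. Then
$$\operatorname{Var}_u(g)\le W+c^2/4 .$$
The function $r^2$ is a linear combination of $g^2,g,gh_u,h_u,1$ with bounded coefficients. By (4.1) and Lemma 4.1(b), $\mathcal E_u(r)\le W+O(\eta)$. By Lemma 4.1(d),
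$$\frac{c^2}{2M}\le\mathcal E_u(\bar g)\le2\mathcal E_u(g)+2\mathcal E_u(r)\le2\mathcal E_u(g)+2W+O(\eta).$$
The second bound follows. □

A *stage at $u$* is a sequence $f_l=g_{v,it+l}$, $0\le l\le t$, where $v$ and $i$ are such that $v_i=u$ in the notation of Section 3.1. It is a run of $t$ steps in which an empirical dual is driven by $P_u$.

**Lemma 4.3.** *For a stage $f_0,\dots,f_t$ at $u$, the following are derivable at $u$:*
$$|\nu_u(f_t)-\nu_u(f_0)|=O(M^2\eta),\qquad\operatorname{Var}_u(f_t)\le M^{11}\eta .$$

*Proof.* List the duality tests of the stage at every sample point of $\nu_u$ and at each of its $P_u$-neighbors. By (3.3), $|f_l-P_uf_{l-1}|\le\eta$ at those points. Lemma 4.1(b) then gives $|\nu_u(f_l)-\nu_u(f_{l-1})|\le2\eta$, which proves the first claim.

Let $f=f_{l-1}$ and $r=L_uf$. By Lemma 4.1(b) and (4.1),
$$\mathcal E_u(f,r)\ge\nu_u(r^2)-\eta,\qquad\mathcal E_u(r)\le\nu_u(r^2)+\eta .$$
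Together with Lemma 4.1(c), this gives
$$\begin{aligned}\mathcal E_u(f_l)&=\mathcal E_u(f-r)+O(\eta)\\&\le\mathcal E_u(f)-\nu_u(r^2)+O(\eta)\\&\le(1-1/M)\,\mathcal E_u(f)+O(\eta).\end{aligned}$$
Hence $\mathcal E_u(f_t)\le e^{-M}+O(M\eta)=O(M\eta)$. Now apply Lemma 4.2 to $f_t$. □

### 4.3 Closing the induction

**Proposition 4.4.** *For $m\ge1$, the assertions $\mathsf A(u,g)$ and $\mathsf B(u)$ are derivable at $u$.*

*Proof.* We begin with $\mathsf A(u,g)$. If $u$ has one child, it follows from the first bound of Lemma 4.2. If $u$ has two children, then by Lemma 4.1(d),
$$\operatorname{Var}_u(g)=W+\frac{\operatorname{Cov}_u(g,h_u)^2}{p_{u0}\,p_{u1}}\le W+6M\operatorname{Cov}_u(g,h_u)^2.\tag{4.2}$$
Consider the stage $f_l=g_{u,l}$, which starts from $f_0=h_u$. By (3.3) and Lemma 4.1(b),
$$\operatorname{Cov}_u(g,f_{l-1}-f_l)=\mathcal E_u(g,f_{l-1})+O(\eta).$$
Sum over $l$. Apply the Cauchy–Schwarz inequality to each term, using $\mathcal E_u(f_{l-1})\le1$, and also to $\operatorname{Cov}_u(g,f_t)$. This gives
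$$|\operatorname{Cov}_u(g,h_u)|\le t\,\mathcal E_u(g)^{1/2}+O(t\eta)+\bigl(\operatorname{Var}_u(g)\operatorname{Var}_u(f_t)\bigr)^{1/2}.$$
By Lemmas 4.2 and 4.3, the product under the last root is at most $M^{20}\eta\,\mathcal E_u^+(g)\le\mathcal E_u^+(g)$. So the last term of (4.2) is $O(M^5)\,\mathcal E_u^+(g)$. Adding the first bound of Lemma 4.2 proves $\mathsf A(u,g)$.

For $\mathsf B(u)$ we follow the path $u_0,\dots,u_m$. Write $G_i=g_{u,it}$, so that the stage at $u_i$ runs from $G_i$ to $G_{i+1}$. By Lemma 4.3,
$$\nu_{u_i}(G_{i+1})=\nu_{u_i}(G_i)+O(M^2\eta).$$
The set $S_{u_{i+1}}$ has $\nu_{u_i}$-measure at least $1/(3M)$. Conditioning on it therefore changes the mean of $G_{i+1}$ by at most
$$\bigl(3M\operatorname{Var}_{u_i}(G_{i+1})\bigr)^{1/2}=O(M^{-9}).$$
By Lemma 4.1(a), this conditional mean is within $3M\eta$ of $\nu_{u_{i+1}}(G_{i+1})$. Thus $\nu_{u_{i+1}}(G_{i+1})=\nu_{u_i}(G_i)+O(M^{-9})$.

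Now $\nu_{u_0}(G_0)=p_{u'}$, and $\nu_{u_m}$ is the point mass at $u_m$. Summing over $i$ and using Lemma 4.1(a),(d), we obtain
$$g_{u,mt}(u_m)=p_{u'}+O(M^{-8})=\frac{z(u')}{z(u)}\bigl(1+O(M^{-7})\bigr).$$
The ceiling in (3.1) causes a relative error at most $\delta$. So the first part of $\mathsf B(u)$ follows from $\mathsf B(u')$.

Finally, $\sum_vz(v)=z(u)(1+O(\eta))$ by Lemma 4.1(a). Combining the first part of $\mathsf B$ at $u$ and at its children gives
$$\hat Z(u)/Y(u)=(1+1/M)\bigl(1+O(M^{-3})\bigr),$$
which lies in $[1,1+2/M]$. □

*Proof of Theorem 1.5.* If $u$ is unsound, then $\mathsf B(u)$ is false. List its premises by Proposition 4.4 and check them. Either a listed test fails, or a listed assertion at a longer prefix is false, and in the latter case we repeat with that assertion. All assertions at prefixes of length $n$ are true, so a failed test is found in at most $n$ rounds. This is a polynomial-time locator.

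If no test fails, Proposition 4.4 shows by induction on $m(u)$ that every assertion is true. Then $Y(\emptyset)\le(1+2/M)^nZ\le3Z$. Theorem 2.6 completes the proof. □

## 5 Chains with a local gap

To *move* an amount from $\mathbf x$ to $\mathbf y$ will mean adding it to $T(\mathbf x,\mathbf y)$ and subtracting it from $T(\mathbf y,\mathbf x)$. Thus $F\succeq0$ says that the amounts $w(\mathbf x)F(\mathbf x)$ can be moved, within the bounds of Definition 1.3, until all are nonnegative. Such relations can be added and chained a bounded number of times at the cost of a polynomial increase in $M$.

### 5.1 Birth and death dynamics

Identify strings with subsets of $\{1,\dots,n\}$, and let $S$ be closed under taking subsets. For $A\in S$ and distinct $i,j\notin A$, put
$$b_i(A)=\frac{w(A+i)}{w(A)},\qquad b_{ij}(A)=\frac{w(A+i+j)}{w(A)},$$
where $w=0$ outside $S$. In all other cases, including $i=j$, these numbers are zero.

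Let $\beta\ge1$ be an integer bounding every $b_i$, and put $\kappa=2n\beta$. The *birth and death chain* removes each $i\in A$ with probability $1/\kappa$ and adds each $i\notin A$ with probability $b_i(A)/\kappa$.

The following condition and its use for the hard-core model come from [5]. The computation in the proof is the Bochner identity of Boudou, Caputo, Dai Pra, and Posta [3] and of Kondratiev, Kuna, and Ohlerich [15], which goes back to Bakry and Émery [2]; see also [10]. What we need is the observation that it is local.

**Proposition 5.1.** *Suppose that $w$ is integer-valued and computable in polynomial time. Suppose that for some $0<\gamma\le1$, all $A\in S$, and all $a\in\mathbb R^n$,*
$$\sum_{i,j}\bigl(b_{ij}(A)-b_i(A)b_j(A)\bigr)a_ia_j\le(1-\gamma)\sum_ib_i(A)a_i^2.\tag{5.1}$$
*Then the birth and death chain is explicit and satisfies (G1), with $M$ polynomial in $n$, $\beta$, $1/\gamma$, and $\log\max w$.*

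*Proof.* Explicitness is immediate. Fix $u$ and let indices range over the coordinates not fixed by $u$. Condition (5.1) persists, since the other $a_i$ may be set to zero. With $\nabla_if(A)=f(A+i)-f(A)$,
$$\kappa L_uf(A)=\sum_{j\in A}\nabla_jf(A-j)-\sum_{i}b_i(A)\nabla_if(A).$$
Expand $w(A)(\kappa L_uf(A))^2$ and move its terms as follows.

- The square of the second sum stays at $A$.
- A cross term containing $j\in A$ moves to $A-j$.
- In the square of the first sum, the diagonal term $(j,j)$ moves to $A-j$, and an off-diagonal term $(i,j)$ moves to $A-i-j$.

At a set $C$ write $a_i=\nabla_if(C)$ and $H_{ij}=\nabla_i\nabla_jf(C)=H_{ji}$. The amount now at $C$ is $w(C)$ times
$$\Bigl(\sum_ib_ia_i\Bigr)^2+\sum_ib_ia_i^2+\sum_{i,j}b_{ij}\bigl[(a_i+H_{ij})(a_j+H_{ij})-2(a_i+H_{ij})a_j\bigr].$$
The bracket equals $H_{ij}^2+H_{ij}(a_i-a_j)-a_ia_j$, and its middle term cancels in the sum. By (5.1) the whole expression is at least $\gamma\sum_ib_ia_i^2$.

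In $w(A)D_u(f)(A)$, move the term for the removal of $j$ to $A-j$. This leaves $w(C)\kappa^{-1}\sum_ib_ia_i^2$ at $C$. Hence $(L_uf)^2\succeq(\gamma/\kappa)D_u(f)$.

Each set exchanges amounts with $O(n^2)$ others. After division by $\kappa^2$, an amount moved from $A$ to $C$ is $O(w(A))$, and $w(A)\le\beta^2w(C)$. So the moves form a transfer for polynomial $M$. □

The next criterion for (G2) applies to any explicit chain.

**Lemma 5.2.** *Let $u$ have two children. Suppose that a map $\phi:S_u\to S_u$ and its fibers are computable in polynomial time, that the fibers have size at most $s$, and that*
$$w(\phi(x))\,D_u(h_u)(\phi(x))\ge w(x)/s\qquad\text{for all }x\in S_u .$$
*Then (G2) holds at $u$ for $M\ge 2s^2$.*

*Proof.* Start with the amounts $wD_u(h_u)$, and move $w(x)/s^2$ from $\phi(x)$ to $x$ for each $x$. A point $y$ gives away at most $w(y)D_u(h_u)(y)$ in total, and it receives $w(y)/s^2$. Each amount moved is at most the weight of either endpoint. □

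*Proof of Corollary 1.6.* Clear denominators in the weights $\lambda^{|A|}$, and take $\beta=\lceil\lambda\rceil$. Let $\mathbf G$ be the adjacency matrix. Only vertices that can be added to $A$ contribute to (5.1), so let $a$ be supported on those. The left side of (5.1) is
$$-\lambda^2a^{\mathsf T}(I+\mathbf G)a\le\lambda^2(\theta-1)|a|^2=\lambda(\theta-1)\sum_ib_ia_i^2 .$$
Thus (G1) holds.

Let $e$ be the vertex following $u$. If $u$ has two children, then no neighbor of $e$ is fixed to be occupied. Let $\phi$ remove the neighbors of $e$. Its fibers have size at most $2^\Delta$, it decreases the weight by at most a factor $\beta^\Delta$, and $D_u(h_u)\ge\min\{1,\lambda\}/(2\kappa)$ on its image. So Lemma 5.2 gives (G2), and Theorem 1.5 applies.

The last statement follows from Friedman's theorem [9]. For fixed $\Delta\ge3$ and $\varepsilon>0$, with probability tending to one, all eigenvalues of a random $\Delta$-regular graph other than the largest have absolute value at most $2\sqrt{\Delta-1}+\varepsilon$. □

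*Example 5.3.* Fix rationals $\lambda>0$ and $0\le q\le1$. For a matroid given by a rank oracle, let
$$w(A)=\lambda^{|A|}q^{|A|-\operatorname{rank}A},\qquad 0^0=1 .$$
For $q>0$ this is the random-cluster model, and for $q=0$ it lives on the independent sets. Approximate sampling is due to Anari, Liu, Oveis Gharan, and Vinzant [1].

Consider the contraction by $A$. For $i,j\notin A$ we have $b_ib_j-b_{ij}=b_ib_jK_{ij}$, where $K_{ii}=1$, $K_{ij}=1-q$ for distinct parallel non-loops, and $K_{ij}=0$ otherwise. Parallelism is an equivalence relation, so $K$ is positive semidefinite, and (5.1) holds with $\gamma=1$.

In Lemma 5.2 take $\phi$ to be the identity if $q>0$. If $q=0$ and $A+e$ is dependent, where $e$ is the element following $u$, let $\phi$ remove the first element of its circuit that is neither $e$ nor fixed by $u$. Such an element exists because $u$ has two children. Let $\phi$ fix all other sets. Theorem 1.5 then gives a polynomial-time interruptible sampler. □

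### 5.2 Canonical paths

The second copy of the state space in Definition 1.3 allows us to include the method of Jerrum and Sinclair [12].

**Proposition 5.4.** *Let $P$ be explicit of size $M_0$. Suppose that for every $u$ and $x,y\in S_u$ one can compute, in polynomial time, a simple $P_u$-path from $x$ to $y$ of length at most $s$, together with a state $c\in S_u$ for each step $z\to z'$ of the path. Assume that*
$$w(x)w(y)\le s\,w(z)P_u(z,z')\,w(c),$$
*and that $(x,y)$ can be recovered in polynomial time from $(u,z,z',c)$. Then (G1) holds with $M$ polynomial in $M_0$ and $s$.*

*Proof.* By the Cauchy–Schwarz inequality, $(f(x)-f(y))^2$ is at most $s$ times the sum of $(f(z)-f(z'))^2$ along the path. For each step, move the amount $s\,w(x)w(y)(f(z)-f(z'))^2$ from $(x,y)$ to $(z,c)$. A pair $(z,c)$ receives at most one amount for each $z'$, and in total at most $2s^2w(z)w(c)D_u(f)(z)$. Hence
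$$(f(x_1)-f(x_2))^2\preceq2s^2D_u(f)(x_1).$$
Next apply (3.5) for each fixed $x_2$, with $f'=f-f(x_2)$. This gives
$$\begin{aligned}D_u(f)(x_1)&\preceq(f(x_1)-f(x_2))\,L_uf(x_1)\\&\le\frac{(f(x_1)-f(x_2))^2}{4s^2}+s^2(L_uf(x_1))^2\\&\preceq\tfrac12D_u(f)(x_1)+s^2(L_uf(x_1))^2 .\end{aligned}$$
Therefore $(L_uf)^2\succeq D_u(f)/(2s^2)$. □

In Algorithm 2.5 the transfers are never used by Step 1, which only averages set-valued duals and descends through the resulting estimates. They enter through the tests and the locator in Step 1′. There the proof of rapid mixing is itself executed, and it takes the place that the detection of absorption has in Fill's algorithm.
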